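# Whitening with the Sample Covariance in Functional Post-Clustering Selective Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to test clusters found in longitudinal data is to embed each record in $\mathbb R^d$, whiten by the sample covariance, cluster, and compute a truncated chi $p$-value as though the covariance were known. We ask what it costs to estimate the whitening matrix from the same $n$ subjects. For Gaussian embeddings and 2-means clustering, it costs nothing in validity. The selective type-I error is at most $\alpha$ for every $n$, every $2\le d\le n-2$, every covariance and every $\alpha\le e^{-2}\approx0.135$, even if the basis is chosen by principal components. The cost lies in power. With $k=n-1-d$, strong separation can drive the $p$-value to zero if and only if $k^24^{-n/k}/n\to\infty$, so the critical dimension is $n-(2+o(1))n/\log_2n$. We also find the limiting $p$-value in the critical window.

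## 1 Introduction

When patients are clustered by their longitudinal records, the next step is usually to test whether the cluster means differ. Clustering separates even homogeneous data, so the test must account for how the groups were chosen. Zhu, Gai and Zhang (2024) proposed the procedure PSIMF for this purpose. It represents each subject by $d$ basis coefficients and whitens these vectors with their sample covariance. It then splits them into two clusters and applies the truncated chi test of Gao, Bien and Witten (2024) with identity covariance.

The whitened vectors, however, are not independent Gaussians. Their sample covariance is exactly the identity, and the statistic that is compared with $\chi^2_d$ can never exceed $n-1$. The type-I error theorem of Zhu et al. assumes the Gaussian law, so it does not cover estimated whitening. Consistency of the sample covariance does not close this gap: we exhibit a clustering algorithm for which the $p$-value is zero almost surely.

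We therefore ask: *is the $p$-value that PSIMF actually computes valid, and how many coordinates can it afford to whiten?* We answer both parts for 2-means.

### 1.1 Application: Choosing the Embedding

A health-record study with $m$ features and $q$ basis functions has $d=mq$ coordinates, which may be comparable with the size of a cohort. Analysts also like to choose the basis from the data. Zhu et al. fix the basis in advance and leave a diverging $q$ for future work. Our results cover growing $q$ and, for a common observation grid, data-driven bases.

### 1.2 Main Contributions

1. **Finite-sample validity.** With 2-means, the unmodified plug-in $p$-value controls the selective type-I error at all levels $\alpha\le e^{-2}$ (Theorem 4.1). The reason is a pointwise inequality: whenever it is at most $e^{-2}$, it is no smaller than an exact selective $p$-value.
2. **The role of the algorithm.** No such theorem holds for all clustering algorithms. Two changes to the truncation set restore it for a class that includes Ward's and Lloyd's algorithms (Proposition 4.3).
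3. **A sharp dimension threshold.** Whitening caps the evidence that the test can report. We determine exactly when the cap prevents consistency, and the value of the cap in the critical window (Theorem 4.4).

To our knowledge, Theorem 4.1 is the first finite-sample guarantee for a post-clustering selective $p$-value that plugs in a covariance estimated from the clustered data.

### 1.3 Related Work

**Selective inference.** We use the conditional framework of Fithian, Sun and Taylor (2014). Gao et al. (2024) and Chen and Witten (2023) give exact post-clustering tests for known covariance, with asymptotic results for an estimated scalar variance. González-Delgado et al. (2023) study a plug-in covariance matrix. Their guarantee is asymptotic and, as Chen and Gao (2026) note, requires an estimate from independent data.

**Exact tests with unknown covariance.** Yun and Barber (2023) for a scalar variance, and Chen and Gao (2026) for a general covariance, obtain exactness by replacing the chi pivot. Our benchmark $p_\circ$ is the one-dimensional construction of Chen and Gao, specialized to our setting. We do not claim it as new. Our contribution is the comparison of the plug-in test with it, and the power analysis. Validity below a universal level is a known phenomenon for the $t$-test under scale mixtures (Bakirov and Székely, 2006).

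**Clustering after whitening.** Whitened 2-means minimizes Wilks' lambda, a criterion going back to Friedman and Rubin (1967). Davis, Díaz and Wang (2021) analyze the misclassification rate of its Max-Cut form for $n\gg d\log n$. We use their reduction to a canonical model. The factor $4^{-n/k}$ and our moment calculations have their origin in random number partitioning and vector balancing (Karmarkar et al., 1986; Costello, 2009; Turner, Meka and Rigollet, 2020).

### 1.4 Notation and Preliminaries

Put $N=n-1$ and $k=N-d$. Let $H\subset\mathbb R^n$ be the orthogonal complement of the all-ones vector, and let $P_V$ denote projection onto a subspace $V$. A *split* is a partition of $[n]$ into nonempty sets $\mathcal C_1,\mathcal C_2$. We identify it, up to sign, with the unit vector $a\in H$ proportional to $1_{\mathcal C_1}/|\mathcal C_1|-1_{\mathcal C_2}/|\mathcal C_2|$. A random subspace is *uniform* if its law is rotation invariant. "With high probability" means with probability tending to one.

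### 1.5 Paper Organization

Section 2 defines the test, and Section 3 develops two tools for comparing it with an exact test. Section 4 states the guarantees and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Model Setup

**Assumption 1.** The embedded records $X_i\sim\mathcal N(\beta_i,\Lambda)$, $i\in[n]$, are independent. The matrix $\Lambda\succ0$ is unknown, and $2\le d\le n-2$.

This is the working model behind the theorems of Zhu et al. It holds exactly for Gaussian processes observed on a common grid, and it is their limit for densely sampled random times. Since the two clusters exhaust the sample, their null hypothesis is $H_0:\beta_1=\dots=\beta_n$.

### 2.2 The Plug-in Selective $p$-value

Let $X$ be the centered $n\times d$ data matrix, $V\subset H$ its column space, and $\hat\Lambda=X^\top X/N$. The whitened data are $X\hat\Lambda^{-1/2}=\sqrt N\,Q$, where the columns of $Q$ form an orthonormal basis of $V$. A split $a$ has between-cluster sum of squares $N\|Q^\top a\|^2$. Its Wilks statistic is
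$$\lambda_a=1-\|Q^\top a\|^2=1-\|P_Va\|^2 .$$
Almost surely the $\lambda_a$ are distinct and lie in $(0,1)$, because each exception is a proper algebraic condition on $X$.

Fix a nonempty family $\mathcal A$ of splits in advance. By *2-means over $\mathcal A$* we mean the rule that returns the split in $\mathcal A$ with the largest between-cluster sum of squares. The family of all splits gives ordinary 2-means, which takes polynomial time for fixed $d$ (Inaba, Katoh and Imai, 1994). Smaller families encode constraints such as a minimum cluster size.

For the selected split $\nu$, write $\lambda=\lambda_\nu$, $r=\sqrt{1-\lambda}$ and $u=Q^\top\nu/r$. Define
$$Q(t)=Q+(t-r)\nu u^\top,\qquad S=\{t\ge0:\text{the algorithm returns }\nu\text{ on }\sqrt N\,Q(t)\}.$$
The plug-in $p$-value is
$$p=\mathbb P\big(\chi_d\ge\sqrt N\,r\ \big|\ \chi_d/\sqrt N\in S\big),\tag{1}$$
with the data held fixed. This is the formula in Lemma 3 of Zhu et al., with their $\varphi$ equal to $t\sqrt{N(1/|\mathcal C_1|+1/|\mathcal C_2|)}$. As in PSIMF, the perturbed data are not whitened again.

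## 3 Comparison with an Exact Test

The plug-in test uses the wrong truncation set and the wrong reference law. We treat these in turn.

### 3.1 The Truncation Set

Fix any $\nu\in\mathcal A$ and define $\lambda,r,u,Q(t)$ as above. Put $s=\sqrt\lambda$ and $V_0=V\cap\nu^\perp$. Then $Qu=r\nu+sw$ for a unit vector $w\in H$ orthogonal to $\nu$ and $V_0$, and
$$\|Q(t)^\top a\|^2=\big(t\langle a,\nu\rangle+s\langle a,w\rangle\big)^2+\|P_{V_0}a\|^2 .\tag{2}$$

**Lemma 1** (Truncation point). *There is $\lambda_0\in[0,1]$, depending on the data only through $(w,V_0)$, such that $\nu$ is optimal in $\mathcal A$ if and only if $\lambda\le\lambda_0$. In that case $S=[t_0,\infty)$ up to finitely many points, and*
$$\lambda\,\frac{1-\lambda_0}{\lambda_0}\ \le\ t_0^2\ \le\ 1-\sqrt{\lambda\lambda_0}.\tag{3}$$

The proof is in Appendix B.1. The left inequality will give validity and the right one will give power. With $B$ the $\mathrm{Beta}(k/2,d/2)$ distribution function, our benchmark is
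$$p_\circ=B(\lambda)/B(\lambda_0).$$

### 3.2 The Reference Law

After a change of variables, the beta and chi-square laws belong to one family. Fix $0\le\xi_0<\xi_1<\xi_2\le\infty$. For $M>\max(d/2,\xi_1)$ define
$$f_M(\xi)=\xi^{d/2-1}\Big(1+\frac{\xi-\xi_1}{M}\Big)^{-M},\qquad \Pi(M)=\frac{\int_{\xi_1}^{\xi_2}f_M}{\int_{\xi_0}^{\xi_2}f_M}.$$
Define $\Pi(\infty)$ in the same way from $f_\infty(\xi)=\xi^{d/2-1}e^{-(\xi-\xi_1)}$. Since $f_M\ge f_\infty$ on both sides of $\xi_1$, the order of $\Pi(M)$ and $\Pi(\infty)$ is not obvious. It depends on their size.

**Lemma 2** (Tail comparison). *Let $d\ge2$. If $\Pi(\infty)\le e^{-2}$, then $\Pi(M)\le\Pi(\infty)$ for all $M>\max(d/2,\xi_1)$.*

The proof is in Appendix B.2.

## 4 Theoretical Guarantees

We begin with the type-I error.

**Theorem 4.1** (Selective type-I error). *Under Assumption 1, use 2-means over any fixed family $\mathcal A$. Almost surely, $p\le e^{-2}$ implies $p_\circ\le p$. Consequently, for every split $\nu$ that is selected with positive probability,*
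$$\mathbb P_{H_0}\big(p\le\alpha\mid\nu\text{ is selected}\big)\le\alpha\qquad\text{for all }\alpha\le e^{-2}.\tag{4}$$
*For each $\alpha\in(e^{-2},1)$, the inequality fails for some $n$, $d$ and $\mathcal A$.*

The proof is in Appendix A.1. It uses only the uniformity of $V$, so an invariance argument of Läuter (1996) allows the embedding to be learned.

**Corollary 4.2** (Data-driven basis). *Let $W_1,\dots,W_n$ be i.i.d. Gaussian elements of a separable Hilbert space. Let $X_i=AW_i$, where the linear map $A$ and its output dimension $d$ are measurable functions of the pooled sample mean and sample covariance operator. If almost surely $2\le d\le n-2$ and $\hat\Lambda\succ0$, then (4) holds.*

For example, one may use functional principal components and choose their number by explained variance.

The next result shows what happens for other algorithms. Call a deterministic two-cluster algorithm *regular* if it depends only on pairwise distances and the truncation sets below are finite unions of intervals. Ward's algorithm and Lloyd's algorithm with fixed initial indices are regular, since they make finitely many comparisons of rational functions of $t$.

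**Proposition 4.3** (Other algorithms).

*(I) Some algorithm agrees with 2-means on every whitened data set but has $p=0$ almost surely.*

*(II) For a regular algorithm, (4) holds after two changes: $Q(t)$ is whitened again before clustering, and $S$ is replaced by its component containing $r$. The constant $e^{-2}$ is optimal here, even for ordinary 2-means.*

*(III) Let $\Lambda=\sigma^2I_d$, and apply a regular, scale-invariant algorithm to the unwhitened data. Then (4) holds for the $p$-value of Gao et al. with $\hat\sigma^2=\operatorname{tr}(\hat\Lambda)/d$, truncated to the component containing the observed statistic.*

The proof is in Appendix A.2.

We turn to power. Suppose the means equal $\beta^{(1)}$ and $\beta^{(2)}$ on two groups of sizes $n_1,n_2\ge\pi_0n$, where $\pi_0>0$ is fixed. Put
$$\theta^2=\frac{n_1n_2}{n^2}\big\|\Lambda^{-1/2}(\beta^{(1)}-\beta^{(2)})\big\|^2,\qquad \Theta=e\,4^{n/k},\qquad b_n=\frac{k^2}{2n\Theta}.$$

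The following heuristic explains these quantities when $k\ll n$. The true split has Wilks statistic about $k/(n\theta^2)$. The best of the roughly $2^n$ spurious splits has about $k/(n\Theta)$. The test sees only the gap between the two, and $-\log p$ is about $k/2$ times that gap. Hence $-\log p$ cannot exceed about $b_n$, however large $\theta$ is.

**Theorem 4.4** (Statistical power). *Under Assumption 1, use ordinary 2-means and let $n\to\infty$, with $d$ and $\theta$ depending on $n$. Limits of $p$-values are in probability.*

*(I) If $b_n\to\infty$, $\theta\to\infty$ and $\liminf\theta^2/\Theta>1$, then $p\to0$.*

*(II) If $b_n\to b<\infty$, then $p\ge e^{-b}-o_P(1)$ for every sequence $\theta$. If also $\theta^2/\Theta\to\omega\in(1,\infty]$, then*
$$p\to\exp\{-b(1-1/\omega)\}.$$

*(III) If $k\to\infty$, $\theta\to\infty$ and $\liminf\theta^2/\Theta>1$, then $p_\circ\to0$.*

The proof is in Appendix A.3. For $k=cn/\log_2n$ we have $b_n\asymp n^{1-2/c}/\log^2n$, which gives the threshold $c=2$. Part (III) shows that the cap comes from the plug-in step, since the exact test remains consistent beyond it. If $\limsup d/n<1$, part (I) needs only $\theta\to\infty$, at any rate, and it does not require exact recovery of the groups.

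Part (I) is not contained in Theorem 4.2 of Zhu et al., even for fixed $d$. Their condition (ii) requires $\sqrt N\,t_0\to0$, which ordinary 2-means never satisfies when $d\ge2$. Indeed, (2) gives $t_0^2\ge\|P_{V_0}a\|^2$ for all $a$. Averaging over the $n$ splits that isolate one subject gives $Nt_0^2\ge d-1$.

## 5 Discussions

With 2-means and a conventional significance level, PSIMF needs no correction for estimating its whitening matrix. The price is a cap on the reported evidence, which prevents consistency once $n-d$ falls to about $2n/\log_2n$.

Several cases remain open. Theorem 4.1 concerns the global 2-means optimum, which is expensive to compute for large $d$. We have not settled the unmodified test for Ward's or Lloyd's algorithm. The example showing that $e^{-2}$ is optimal in Theorem 4.1 uses a family with one split, and ordinary 2-means may be valid at larger levels. We do not treat $d=1$, Monte Carlo error in evaluating (1), or sparse subject-specific observation times, under which the embedding is not exactly Gaussian.

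## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 4.1 and Corollary 4.2

**Exactness of $p_\circ$.** Fix $\nu$. Under $H_0$ the subspace $V$ is uniform in $H$, so $\lambda\sim\mathrm{Beta}(k/2,d/2)$. Orthogonal maps of $H$ that fix $\nu$ preserve $\lambda$ and act transitively on the pairs $(w,V_0)$. Hence $\lambda$ is independent of $(w,V_0)$. By Lemma 1, $p_\circ$ is uniform given $(w,V_0)$ and the selection of $\nu$.

**Comparison.** Hold the data fixed. Put $M=N/2$, and for $t>0$ put
$$l=\frac{\lambda}{\lambda+t^2},\qquad \xi=Mt^2=M\lambda\,\frac{1-l}{l}.\tag{5}$$
The observed value $t=r$ corresponds to $l=\lambda$ and $\xi_1=M(1-\lambda)$. Note that $M>\max(d/2,\xi_1)$.

If $l\sim\mathrm{Beta}(M-d/2,d/2)$, then $\xi$ has density proportional to $\xi^{d/2-1}(M\lambda+\xi)^{-M}$, hence to $f_M$. If $Nt^2\sim\chi_d^2$, then $\xi$ has density proportional to $f_\infty$.

Take $\xi_0=M\lambda(1-\lambda_0)/\lambda_0$ and $\xi_2=\infty$. Then $p_\circ=\Pi(M)$. By (3), $Mt_0^2\ge\xi_0$, so $p\ge\Pi(\infty)$. If $p\le e^{-2}$, Lemma 2 gives
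$$p_\circ=\Pi(M)\le\Pi(\infty)\le p .$$
Together with the exactness of $p_\circ$, this proves (4).

**Optimality.** When $d=2$ and $\xi_2=\infty$,
$$\Pi(\infty)=e^{-(\xi_1-\xi_0)},\qquad \Pi(M)=\{1-(\xi_1-\xi_0)/M\}^{M-1}.$$
Since $\Pi(M)$ is uniform given selection, for fixed $z>0$ and large $M$,
$$\mathbb P\big(\Pi(\infty)\le e^{-z}\mid\nu\text{ is selected}\big)=\Big(1-\frac zM\Big)^{M-1}=\exp\Big\{-z+\frac{z(2-z)}{2M}+O(M^{-2})\Big\}.\tag{6}$$
This exceeds $e^{-z}$ for $0<z<2$ and large $M$. If $\mathcal A$ has one element, then $t_0=\xi_0=0$ and $p=\Pi(\infty)$, which proves the last claim of the theorem.

**The corollary.** Let $O$ be an orthogonal $n\times n$ matrix fixing the all-ones vector. Replacing $W_i$ by $\sum_jO_{ij}W_j$ preserves the joint law, the sample mean and the sample covariance operator. It therefore preserves $A$ and sends $V$ to $OV$. Thus $V$ is uniform given $d$, and the argument above applies conditionally on $d$. ∎

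### A.2 Proof of Proposition 4.3

**Proof of (I).** Let the algorithm project its input onto the eigenspace of the smallest eigenvalue of the input's sample covariance, and then run ordinary 2-means. On whitened data the projection is the identity. Moreover,
$$Q(t)^\top Q(t)=I_d+(t^2-r^2)uu^\top .$$
For $t>r$ the algorithm projects onto $u^\perp$. There $\nu$ has between-cluster sum of squares zero and some other split does not, so $t\notin S$.

For $t<r$ it projects onto $u$, which removes the last term of (2). Hence $S$ contains $(t_0,r)$ up to finitely many points, where $t_0$ is the truncation point of 2-means. There are almost surely no ties at $t=r$, so $t_0<r$. Thus $p=0$.

**Proof of (II).** After whitening, the pairwise distances of $Q(t)$ depend only on its column space $V_0\oplus\operatorname{span}(t\nu+sw)$. That space is determined by $(w,V_0)$ and the variable $l$ in (5). So there is a set $J=J(w,V_0)$ such that $t\in S$ if and only if $l\in J$. In particular, $\nu$ is selected if and only if $\lambda\in J$.

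Condition on $(w,V_0)$ and on the component of $J$ containing $\lambda$. Let $\xi_0,\xi_2$ be the images of its endpoints under (5). Then $\Pi(N/2)$ is conditionally uniform, and the modified $p$-value is $\Pi(\infty)$. Lemma 2 gives (4). For 2-means, Lemma 1 gives $\xi_2=\infty$, so (6) proves optimality.

**Proof of (III).** Now put $M=Nd/2$ and $\lambda=1-\|X^\top\nu\|^2/\|X\|_F^2$. Then $\lambda\sim\mathrm{Beta}(M-d/2,d/2)$, independently of the directions of $X^\top\nu$ and $(I-\nu\nu^\top)X$. Half the squared test statistic is $\|X^\top\nu\|^2/(2\hat\sigma^2)=M(1-\lambda)$.

Perturb $\|X^\top\nu\|$ to $t\|X\|_F$. By scale invariance, the resulting clustering depends only on the two directions and on $l=\lambda/(\lambda+t^2)$, as in Proposition 1 of Yun and Barber (2023). The proof of (II) now applies with this $M$. ∎

### A.3 Proof of Theorem 4.4

Put $\kappa=k/n$ and $x_k=\kappa/\Theta$, so that $b_n=kx_k/2$. It suffices to prove each claim along a further subsequence of any subsequence. We may therefore assume that $\kappa$ converges and that one of the cases considered below holds for all $n$.

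**Canonical form.** Let $a_*$ be the true split. Both $p$-values depend only on $V$, so we may take
$$X=\sqrt n\,\theta\,a_*e_1^\top+Z,$$
where the columns of $Z$ are independent standard Gaussian vectors in $H$. By the law of Hotelling's statistic (Anderson, 2003, Theorem 5.2.2), $\lambda_*:=\lambda_{a_*}$ is distributed as $\chi_k^2/\{\chi_k^2+\chi_d^2(n\theta^2)\}$. The two variables are independent and the second is noncentral. Therefore
$$\lambda_*=(1+o_P(1))\,\kappa/\theta^2\qquad\text{if }k,\theta\to\infty.\tag{7}$$

Let $j_a\le n/2$ be the least number of subjects that must be moved to turn $a$ into $a_*$. With constants depending only on $\pi_0$,
$$1-\langle a,a_*\rangle^2\asymp j_a/n.\tag{8}$$
To see this, let $n_{ij}$ count the subjects in part $i$ of $a$ and true group $j$. The left side equals
$$\frac{n}{n_1n_2}\sum_{i=1}^2\frac{n_{i1}n_{i2}}{n_{i1}+n_{i2}}.$$
The sum is within a factor two of $\sum_i\min(n_{i1},n_{i2})=\min(j_a,n_1,n_2)$, which lies in $[2\pi_0j_a,j_a]$.

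**Two lemmas on competing splits.** With $(w,V_0)$ built from $a_*$, put
$$\Delta_a(s,t)=t^2-\big(t\langle a,a_*\rangle+s\langle a,w\rangle\big)^2-\|P_{V_0}a\|^2 .$$

**Lemma 3.** *Suppose $k\to\infty$, $\kappa$ converges, $s_n\to0$ and $0<s_n^2\le x_k$. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, with high probability, $\Delta_a(s,t)>0$ simultaneously for all $s,t,a$ satisfying*
$$0\le s\le s_n,\qquad 0<t\le1,\qquad 1-t^2\le(1-\varepsilon)x_k,\qquad j_a>j_n:=en\exp(-c\kappa^2/s_n^2).$$

**Lemma 4.** *Let $E$ be a uniform $k$-dimensional subspace of $H$, where $n^{3/4}\le k=o(n)$. Fix $\varepsilon>0$. With high probability, for every unit vector $\nu\in H$ there is a split $a$ with $\|P_Ea\|^2\le(1+\varepsilon)x_k$ and $|\langle a,\nu\rangle|\le\varepsilon$.*

They are proved in Appendices B.3 and B.4.

**Hazard bounds.** Let $h$ be the hazard function of $\chi^2_d$, so that $-\log p=\int_{Nt_0^2}^{Nr^2}h$. For $d\ge2$ the density is log-concave. Hence $h$ is nondecreasing and $(y-d)/(2y)\le h(y)\le1/2$. On $[N(1-x_k),N]$ this gives $h\ge k(1-\Theta^{-1})/(2N)$. Thus
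$$-\log p\ge\tfrac k2(1-\Theta^{-1})(z-\lambda)\qquad\text{whenever }\lambda\le z\le x_k\text{ and }t_0^2\le1-z.\tag{9}$$
In the other direction,
$$\frac1{h(N)}=\int_0^\infty\Big(1+\frac yN\Big)^{d/2-1}e^{-y/2}\,dy\ \ge\int_0^\infty\exp\Big\{-\frac{(k+2)y}{2N}-\frac{y^2}{4N}\Big\}dy .$$
For $k\ge n^{3/4}$ the last integral is $(1+o(1))2N/k$. In that range,
$$-\log p\le(1+o(1))\tfrac k2\,(r^2-t_0^2).\tag{10}$$

**Proof of (I).** Here $k\to\infty$. Choose $\varepsilon>0$ so that $s_n^2:=(1+\varepsilon)\kappa/\theta^2\le(1-2\varepsilon)x_k$ for large $n$. By (7), $\lambda_*\le s_n^2$ with high probability. Since $\lambda_a-\lambda_*=\Delta_a(\sqrt{\lambda_*},\sqrt{1-\lambda_*})$, Lemma 3 shows that the selected split has $j_\nu\le j_n$ with high probability.

*Case 1: $j_n<1$.* With high probability $\nu=a_*$, and Lemma 3 gives $t_0^2\le1-(1-\varepsilon)x_k$. By (9), $-\log p\ge(1-\Theta^{-1})\varepsilon b_n\to\infty$.

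*Case 2: $j_n\ge1$.* Now $\kappa\theta^2=O(\log n)$, while $\theta^2\ge\Theta$ gives $\kappa\ge1/\log_2\theta$. Hence $\theta\le\log n$ eventually, and $j_n/n$ is smaller than every negative power of $\theta$. By (8), with a suitable choice of sign, $\|\nu-a_*\|=o_P(\theta^{-10})$. Since $|\sqrt\lambda-\sqrt{\lambda_*}|\le\|\nu-a_*\|$, we get $\lambda=(1+o_P(1))\kappa/\theta^2$.

We show that $\lambda$ is unlikely to be very close to $\lambda_0$. Put $\eta=\theta^4/n$. For a fixed split $a$, let
$$T=\sqrt{(1-\lambda_a)/\lambda_a},\qquad T_0=\sqrt{(1-\lambda_0)/\lambda_0},$$
with $\lambda_0$ built from $a$. The vector $v=X^\top a$ is $\mathcal N(\mu,I_d)$ with $\mu=\sqrt n\,\theta\langle a,a_*\rangle e_1$, and it is independent of $X-av^\top$. Let $\mathcal B_a$ be the event
$$T_0\le T<e^\eta T_0,\qquad\|v\|^2\le4n\theta^2,\qquad|\langle v,v-\mu\rangle-d|\le n\theta^{-6}.$$

Multiplying $v$ by $\tau\ge1$, with $X-av^\top$ fixed, applies $I+(\tau-1)aa^\top$ to $V$. This preserves the pair $(w,V_0)$ built from $a$, and hence $T_0$, and it multiplies $T$ by $\tau$. So the images of $\mathcal B_a$ for $\tau=e^{i\eta}$, $i=0,\dots,\lfloor\theta\rfloor$, are disjoint subsets of the event that $a$ is optimal.

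For these maps $\tau-1\le2\theta^5/n$. On $\mathcal B_a$, the logarithm of the Jacobian times the density ratio is
$$d\log\tau-(\tau-1)\langle v,v-\mu\rangle-\tfrac12(\tau-1)^2\|v\|^2\ \ge\ -2/\theta-O(\theta^{12}/n),$$
where we used $\log\tau\ge(\tau-1)-(\tau-1)^2/2$. For large $n$, uniformly in $a$, each image thus has probability at least $\mathbb P(\mathcal B_a)/2$. Summing over $i$ and $a$ gives $\sum_a\mathbb P(\mathcal B_a)\le2/\theta\to0$.

For $a=\nu$, the last two conditions in $\mathcal B_a$ hold with high probability. Indeed, $\|Z\|_{\rm op}=O_P(\sqrt n)$, which bounds $\|v\|$. Comparing $Z^\top\nu$ with $Z^\top a_*$ gives
$$\langle v,v-\mu\rangle-d=\langle\mu,Z^\top\nu\rangle+\|Z^\top\nu\|^2-d=O_P\big(\theta\sqrt n+n\theta\|\nu-a_*\|\big)=o_P(n\theta^{-6}).$$
Hence the selected split has $T\ge e^\eta T_0$ with high probability. This means $\lambda_0/\lambda\ge\{\lambda+(1-\lambda)e^{-2\eta}\}^{-1}$. Since $\lambda$ and $\eta$ tend to zero, (3) gives $1-t_0^2\ge\lambda(1+\eta/2)$. Applying (9) with $z=\lambda(1+\eta/2)$,
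$$-\log p\ge k\lambda\eta/8=(1+o_P(1))\,\kappa^2\theta^2/8\to\infty .$$

**Proof of (II).** Since $b_n$ is bounded, $\kappa\to0$. Let $k'=\max(k+1,\lceil n^{3/4}\rceil)$. Choose $N-k'\le d-1$ of the pure-noise columns of $X$, and let $E$ be their orthogonal complement in $H$. Then $E$ is uniform of dimension $k'$, and $\lambda_a\le\|P_Ea\|^2$ for all $a$.

Fix $\varepsilon\in(0,1)$. By Lemma 4, with high probability some split has $\lambda_a\le(1+\varepsilon)x_{k'}$ and $|\langle a,\nu\rangle|\le\varepsilon$. Optimality of $\nu$ at $t_0$ gives
$$t_0\ge\|Q(t_0)^\top a\|\ge\sqrt{1-\lambda_a}-\varepsilon(r-t_0).$$
Rearranging, and using $\lambda\le\lambda_a\to0$,
$$r^2-t_0^2\le2r(r-t_0)\le(1+o(1))\,\frac{(1+\varepsilon)x_{k'}-\lambda}{1-\varepsilon}.$$
If $k<n^{3/4}$, then $b=0$ and $Nx_{k'}\to0$, so $h\le1/2$ gives $p\to1$. If $k\ge n^{3/4}$, then $x_{k'}/x_k\to1$, and (10) gives
$$-\log p\le b\,\frac{1+\varepsilon-\lambda/x_k}{1-\varepsilon}+o_P(1).\tag{11}$$
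Letting $\varepsilon\downarrow0$ proves the first claim, and also the second when $b=0$.

Next suppose that $k\to\infty$, $b_n$ is bounded and $\liminf\theta^2/\Theta>1$. We have $\Theta=\kappa^2n/(2b_n)$ and $\Theta\ge4^{1/\kappa}$. Multiplying these gives $(\kappa\Theta)^2\ge\kappa^44^{1/\kappa}n/(2b_n)\gtrsim n$. So Lemma 3 applies with $s_n^2=x_k$, and $j_n\to0$. Together with (7), it shows that for small $\varepsilon$, with high probability,
$$\nu=a_*,\qquad\lambda\le(1-2\varepsilon)x_k,\qquad 1-t_0^2\ge(1-\varepsilon)x_k,\qquad\lambda_0\ge(1-\varepsilon)x_k.\tag{12}$$
For the last inequality, take $s^2=1-t^2=(1-\varepsilon)x_k$ and use the definition of $\lambda_0$ in Appendix B.1.

If $b>0$ and $\theta^2/\Theta\to\omega>1$, then (7) and (12) give $\lambda/x_k\to1/\omega$. By (9), $-\log p\ge b(1-\varepsilon-1/\omega)-o_P(1)$. Combined with (11), this proves the second claim.

**Proof of (III).** If $b_n\to\infty$, use part (I) and the pointwise inequality of Theorem 4.1. If $b_n$ is bounded, use (12). The beta density is proportional to $l^{k/2-1}(1-l)^{d/2-1}$, and the second factor is $e^{o(k)}$ on $[0,x_k]$. Hence, with high probability,
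$$p_\circ\le\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^{k/2}e^{o(k)}\to0 .\qquad∎$$

## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Define
$$K=\Big\{(x,y)\in[0,\infty)^2:\ \big(\langle a,\nu\rangle+x\langle a,w\rangle\big)^2+y\|P_{V_0}a\|^2\le1\text{ for all }a\in\mathcal A\Big\}.$$
This set is closed, convex and stable under decreasing $y$. It contains $(0,1)$ because $\nu\perp V_0$. By (2), for $t>0$ the split $\nu$ is optimal for $Q(t)$ if and only if $(s/t,1/t^2)\in K$.

Let $\tau\in[0,1]$. If $(x,y)\in K$, then $(\tau x,\tau y)\in K$, and so $(\tau x,\tau^2y)\in K$. Hence the set of $t$ for which $\nu$ is optimal is a ray $[t_0,\infty)$. Ties occur at finitely many $t$, because $t^2-\|Q(t)^\top a\|^2$ is a nonzero quadratic for $a\ne\pm\nu$.

Similarly, if $(x,1+x^2)\in K$, then $(\tau x,1+\tau x^2)\in K$, and so $(\tau x,1+\tau^2x^2)\in K$. Therefore
$$\Big\{l\in[0,1):\Big(\sqrt{\tfrac l{1-l}},\tfrac1{1-l}\Big)\in K\Big\}$$
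is an interval starting at zero. Let $\lambda_0$ be its supremum. Taking $t=r$ shows that $\nu$ is optimal for $Q$ exactly when $\lambda\le\lambda_0$.

For the left inequality in (3), let $0<t\le r$ with $(s/t,1/t^2)\in K$, and put $l=s^2/(s^2+t^2)$. Then $\sqrt{l/(1-l)}=s/t$ and $1/(1-l)=(s^2+t^2)/t^2\le1/t^2$. Hence $l\le\lambda_0$, which says $t^2\ge\lambda(1-\lambda_0)/\lambda_0$.

For the right inequality, take $l\in[\lambda,\lambda_0]$ with $l<1$. Put $x=\sqrt{l/(1-l)}$ and $t^2=1-\sqrt{\lambda l}\ge1-l$. Then $\tau=s/(tx)\le1$, so $(s/t,1+\tau x^2)\in K$. Moreover,
$$1+\tau x^2=1+\frac{\sqrt{\lambda l}}{t\sqrt{1-l}}\ge1+\frac{\sqrt{\lambda l}}{t^2}=\frac1{t^2}.$$
Thus $t_0\le t$. Let $l\uparrow\lambda_0$. ∎

### B.2 Proof of Lemma 2

Let $\xi$ have density proportional to $f_M$ on $(\xi_0,\xi_2)$, and put $U=\log\{1+(\xi-\xi_1)/M\}$. Direct differentiation gives $\partial_M\log f_M=-\psi(U)$, where $\psi(v)=v-1+e^{-v}$. We may differentiate under the integral, because $\psi(U)$ grows logarithmically in $\xi$ and $M>d/2$. This yields
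$$\frac{d}{dM}\log\frac{\Pi(M)}{1-\Pi(M)}=\mathbb E[\psi(U)\mid U<0]-\mathbb E[\psi(U)\mid U>0].\tag{13}$$

On an interval containing zero, $U$ has density proportional to
$$(e^v-1+\xi_1/M)^{d/2-1}e^{-(M-1)v}.$$
This density is log-concave, since $d\ge2$ and $\xi_1<M$. Hence the cumulative hazard $G(v)=-\log\mathbb P(U>v)$ is convex.

Put $z=G(0)=-\log\Pi(M)$ and $g=G'(0)>0$. The variable $G(U)$ is standard exponential, and convexity gives $gU\le G(U)-z$. On $\{U>0\}$ this bounds $|U|$ from above, so
$$g^2\,\mathbb E[U^2\mid U>0]\le2 .$$
On $\{U<0\}$ it bounds $|U|$ from below, so
$$g^2\,\mathbb E[U^2\mid U<0]\ge\frac{\int_0^z(z-y)^2e^{-y}\,dy}{1-e^{-z}}=2+\frac{z(z-2)}{1-e^{-z}} .$$
Also $\psi(v)\ge v^2/2$ for $v<0$ and $\psi(v)\le v^2/2$ for $v>0$. Thus (13) is nonnegative when $z\ge2$. In other words, $\Pi'(M)\ge0$ whenever $\Pi(M)\le e^{-2}$.

By dominated convergence, $\Pi$ is continuous, including at $M=\infty$. Suppose first that $\Pi(\infty)<e^{-2}$. If $\Pi$ reached $e^{-2}$, there would be a largest such point $M_1<\infty$. Then $\Pi$ would be nondecreasing on $[M_1,\infty)$, giving $e^{-2}\le\Pi(\infty)$, a contradiction. So $\Pi<e^{-2}$ everywhere and $\Pi$ is nondecreasing, which proves the claim.

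If $\Pi(\infty)=e^{-2}$, replace $\xi_2$ by a smaller endpoint, which strictly decreases $\Pi(\infty)$. Then let that endpoint increase to $\xi_2$. ∎

### B.3 Proof of Lemma 3

For $a\ne\pm a_*$, choose the sign so that $a=\rho a_*+\sigma\tilde a$, where $\rho\ge0$, $\sigma=\sqrt{1-\rho^2}$ and $\tilde a\perp a_*$ is a unit vector. Put $g_a=(1-\|P_{V_0}\tilde a\|^2)^{1/2}$ and $\gamma_a=\langle\tilde a,w\rangle$, so that $|\gamma_a|\le g_a$. Expanding gives
$$\Delta_a(s,t)/\sigma^2=t^2-1+g_a^2-s^2\gamma_a^2-2st\gamma_a\rho/\sigma .$$
It therefore suffices to show, for all $a$ with $j_a>j_n$, that
$$(1-s_n^2)g_a^2-2s_n|\gamma_a|\rho/\sigma>(1-\varepsilon)x_k.\tag{14}$$

The law of $V$ is invariant under rotations fixing $a_*$. So $g_a$ is the length of the projection of $\tilde a$ onto a uniform $k$-dimensional subspace of an $(n-2)$-dimensional space. Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P\{g_a^2\le yk/(n-2)\}\le(ey)^{k/2}$ for $y>0$. Hence, for any fixed family of $L$ splits,
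$$\mathbb P\big(\min_ag_a^2\le y\kappa/e\big)\le Ly^{k/2}.\tag{15}$$
Take $L\le2^n$ and $y=(1-\varepsilon/2)4^{-1/\kappa}$. With high probability, $g_a^2>(1-\varepsilon/2)x_k$ for all $a$.

Since $w$ is uniform on a sphere, $\mathbb P(|\gamma_a|>z)\le2e^{-(n-2)z^2/2}$. At most $(en/j)^j$ splits have $j_a=j$. A union bound shows that, with high probability, $\gamma_a^2\le6j_a\log(en/j_a)/(n-2)$ for all $a$. By (8), there is $C=C(\pi_0)$ such that
$$2s_n|\gamma_a|/\sigma\le Cs_n\sqrt{\log(en/j_a)}\le C\sqrt c\,\kappa\qquad\text{for }j_a>j_n.\tag{16}$$
If $\kappa$ has a positive limit, so does $x_k$, and (14) follows by taking $c$ small. Suppose now that $\kappa\to0$. We divide the splits into three classes.

*Splits with $j_a\le\kappa^2n$.* There are at most $\exp\{n\kappa^2\log(e/\kappa^2)\}=e^{o(k)}$ of them. By (15) with $y=1/2$, all have $g_a^2>\kappa/(2e)$ with high probability. Since $x_k=o(\kappa)$, (16) gives (14) for small $c$.

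*Splits with $j_a>\kappa^2n$ and $\rho>\kappa^{1/4}$.* Represent a split by a vector $\iota\in\{\pm1\}^n$. If $\rho>\kappa^{1/4}$, then either $|\sum_i\iota_i|>n/2$ or $|\langle\iota,a_*\rangle|>\kappa^{1/4}\sqrt{3n}/2$. By Hoeffding's inequality there are at most $2^{n+2}e^{-n\sqrt\kappa/8}$ such splits. Apply (15) with $y=4^{-1/\kappa}e^{1/(8\sqrt\kappa)}$. With high probability, all of them have $g_a^2>x_ke^{1/(8\sqrt\kappa)}$. By (8), $\sigma\gtrsim\kappa$, so
$$s_n|\gamma_a|/\sigma\le\sqrt{x_k}\,g_a/\sigma=o(g_a^2)$$
uniformly. This gives (14).

*Splits with $\rho\le\kappa^{1/4}$.* Since $g_a^2>x_k/2$, we have $s_n|\gamma_a|\rho/\sigma=O(\kappa^{1/4}g_a^2)$. The bound $g_a^2>(1-\varepsilon/2)x_k$ then gives (14). ∎

### B.4 Proof of Lemma 4

Here $d$ denotes $N-k$. Put $x=(1+\varepsilon)x_k=o(\kappa)$, and call a unit vector $a\in H$ *good* if $\|P_Ea\|^2\le x$. The beta density and Stirling's formula show that a fixed vector is good with probability
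$$\delta=(ex/\kappa)^{k/2}e^{o(k)}=2^{-n}(1+\varepsilon)^{k/2}e^{o(k)}.$$

**Pair probabilities.** Let $\delta^2\Psi(\rho)$ be the probability that two unit vectors with inner product $\rho$ are both good. We claim that, uniformly in $|\rho|<1$,
$$\Psi(\rho)\le(1+o(1))(1-\rho^2)^{-k/2}.\tag{17}$$

Let $U_D$ be a coordinate of a uniform unit vector in $\mathbb R^D$. Its density is $\phi_D(v)=c_D(1-v^2)^{(D-3)/2}$. The normalizing constant is defined for real $D>1$ and satisfies $c_D\sim\sqrt{D/(2\pi)}$.

Take independent uniform unit vectors $a,a'\in H$. By Bayes' formula, $\Psi\phi_N$ is the density of $\langle a,a'\rangle$ given that both are good. Condition further on $l=\|P_Ea\|^2$ and $l'=\|P_Ea'\|^2$. The inner product is then distributed as $\zeta U_k+\zeta'U_d$, with independent terms, where
$$\zeta=\sqrt{ll'}\le x,\qquad \zeta'=\sqrt{(1-l)(1-l')}\ge1-x,\qquad\zeta+\zeta'\le1 .$$
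If $\rho=\zeta y+\zeta'v$ with $|y|,|v|<1$, concavity of $\log(1-v^2)$ gives
$$1-\rho^2\ge(1-y^2)^\zeta(1-v^2)^{\zeta'}\ge(1-y^2)^\zeta(1-v^2).$$
The conditional density at $\rho$ is therefore at most
$$\frac{c_d}{\zeta'}(1-\rho^2)^{(d-3)/2}\,\mathbb E(1-U_k^2)^{-\zeta(d-3)/2}=\frac{c_d\,c_k}{\zeta'\,c_{k-\zeta(d-3)}}(1-\rho^2)^{(d-3)/2}.$$
Since $\zeta d=o(k)$, dividing by $\phi_N(\rho)$ proves (17) almost everywhere. Continuity of $\Psi$ extends it to all $\rho$.

**Second moment.** Now let $a,a'$ be the contrasts of independent uniform subsets of size $\lfloor n/2\rfloor$, and put $\rho=\langle a,a'\rangle$. Hoeffding's (1963) bound for sampling without replacement gives $\mathbb P(|\rho|>z)\le2e^{-nz^2/5}$ for large $n$. We split $\mathbb E\Psi(\rho)$ into three ranges.

- On $|\rho|\le1/2$, (17) gives $\Psi\le(1+o(1))e^{k\rho^2}$. Since $k=o(n)$, we have $\mathbb Ee^{k\rho^2}\to1$ and $\mathbb E\rho^2e^{k\rho^2}\to0$.
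- The range $\kappa^2\le1-\rho^2<3/4$ contributes $O(\kappa^{-k}e^{-n/20})\to0$.
- If $1-\rho^2<\kappa^2$, then by (8) the two splits differ in $O(\kappa^2n)$ subjects. This has probability at most $2^{-n}e^{o(k)}$. As $\Psi\le1/\delta$, the contribution is at most $(1+\varepsilon)^{-k/2}e^{o(k)}\to0$.

Thus $\limsup\mathbb E\Psi(\rho)\le1$ and $\mathbb E\rho^2\Psi(\rho)\to0$. Averaging over $a$ with $E$ fixed, define
$$\mathcal L=\delta^{-1}\,\mathbb E_a\,1\{a\text{ good}\},\qquad \mathcal M=\delta^{-1}\,\mathbb E_a\big[aa^\top1\{a\text{ good}\}\big].$$
Then $\mathbb E\mathcal L=1$, $\mathbb E\mathcal L^2=\mathbb E\Psi(\rho)$ and $\mathbb E\|\mathcal M\|_F^2=\mathbb E\rho^2\Psi(\rho)$. So $\mathcal L\to1$ and $\|\mathcal M\|_F\to0$ in probability. When $\mathcal L>0$, every unit vector $\nu$ admits a good split with
$$\langle a,\nu\rangle^2\le\nu^\top\mathcal M\nu/\mathcal L\le\|\mathcal M\|_F/\mathcal L .$$
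The right side does not depend on $\nu$ and tends to zero in probability. ∎
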